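# Dichotomies for Fair Division with Binary Valuations on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the existence of Pareto-efficient allocations of indivisible goods in which no agent envies a neighbor in an undirected social network. Valuations are binary and additive. Misra and Nayak proved that this problem is NP-hard with two agent types and on paths, and W[1]-hard parameterized by the number of goods or by the vertex cover number. We strengthen all four results.

With two agent types, one of which approves every good, we prove NP-completeness on bipartite networks of maximum degree three, and W[1]-hardness in the number of goods on bipartite 2-degenerate networks. We also show that the problem with two agent types is fixed-parameter tractable in the cliquewidth.

With arbitrarily many agent types, we classify every hereditary class of networks. The problem is solvable in polynomial time if the number of agents in components with at least three vertices is bounded on the class, and is NP-complete otherwise. In particular, it is NP-complete on stars. Unless P = NP, this gives a negative answer to the question of Misra and Nayak on whether the problem is in XP for the vertex cover number. Hardness on stars also holds for local proportionality.

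## 1 Introduction

Suppose that indivisible goods are to be shared among agents, each of whom approves some goods and has no use for the rest. We would like the outcome to be *envy-free*, so that nobody prefers another agent's bundle to her own. We would also like it to be *Pareto-efficient*, so that nobody can gain without someone else losing. These demands can conflict, and deciding whether both can be met is NP-complete [3, 6].

In a large population, an agent typically sees the bundles of only a few others. This is modeled by a graph on the agents, with envy counted only along edges. The resulting notion is *local envy-freeness*. One may hope that a simple network, or a small variety of preferences, makes the problem tractable. Our aim is to determine how simple they have to be.

### 1.1 Related Work

Comparisons along a network were studied for cake cutting by Abebe, Kleinberg and Parkes [1] and by Bei, Qiao and Zhang [2]. Beynier et al. [4] considered house allocation, where each agent gets a single item.

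Bredereck, Kaczmarczyk and Niedermeier [7] allow arbitrary bundles on *directed* networks. There, even identical binary valuations are NP-hard, whereas this case is easy on undirected networks. Eiben, Ganian, Hamm and Ordyniak [11] give XP algorithms parameterized by treewidth or cliquewidth together with the numbers of agent and item types. They also obtain NP-hardness on stars, with general utilities.

The closest work is that of Misra and Nayak [17], whose model we adopt. Their NP-hardness proof for two agent types uses three item types, two incomparable approval sets, and an agent of unbounded degree. Their W[1]-hardness proof for the number of goods uses an unbounded number of agent types. They also prove NP-hardness on paths, W[1]-hardness for the vertex cover number, and NP-hardness of local proportionality on general graphs. They leave open whether the envy-free problem is in XP for the vertex cover number.

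Recently, Lin et al. [15] proved a dichotomy between one and two item types for a different problem, in which goods are added to a fixed allocation to remove envy. Their instances rely on initial endowments and on many distinct valuations. Our reductions for two agent types compare the numbers of selected vertices and edges in an instance of Clique. This counting idea is standard, and appears in [15, 16, 17].

### 1.2 Our Contributions

All results concern binary additive valuations and undirected networks.

**Bounded Agent Types.** We show that two agent types and *two* item types give NP-completeness on bipartite networks of maximum degree *three* and arbitrarily large girth (Theorem 3). Unless P = NP, none of these three numbers can be lowered while the others are kept. The proof uses a decomposition of allocations into layers, each of which gives at most one good to every agent (Lemma 1).

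**Few Resources.** With the same two agent types and two item types, on bipartite 2-degenerate networks, the problem is W[1]-hard in the number of goods (Theorem 4). These results classify every fixed pattern of approvals (Corollary 5).

**Structural Parameters I: Cliquewidth.** For two agent types, the layers give an FPT algorithm in the cliquewidth (Theorem 6), where [11] gives an XP algorithm. As a consequence, we classify the two-type problem on every class defined by finitely many forbidden subgraphs (Corollary 7).

**Structural Parameters II: All Hereditary Classes.** Let $\kappa(H)$ count the vertices of $H$ that lie in components with at least three vertices. With no bound on the number of types, we encode an NP-hard problem on *any given* network whose $\kappa$ is polynomially large (Theorem 9). This covers paths and complete graphs, and also stars, whose vertex cover number is one (Corollary 10). Conversely, the problem is FPT in $\kappa$ (Theorem 11). Together, these results give a dichotomy for hereditary classes (Theorem 12).

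**Other Notions of Fairness.** Deciding whether a locally proportional, Pareto-efficient allocation exists is NP-complete on stars (Theorem 13).

## 2 Preliminaries

Graphs are simple and undirected. We write $N(v)$, $N[v]$ and $d(v)$ for the neighborhood, closed neighborhood and degree of $v$. A class of graphs is *hereditary* if it is closed under taking induced subgraphs. A vertex is *crowded* if its component has at least three vertices, so $\kappa(H)$ is the number of crowded vertices of $H$.

An instance consists of a set $A$ of agents, a set $R$ of $m$ individually listed goods, a network $H$ on $A$, and a set of approved goods for each agent. The value $\nu_i(B)$ is the number of goods in $B\subseteq R$ that $i$ approves. Goods that nobody approves are irrelevant, and we delete them. Two agents have the same *type* if they approve the same goods. Two goods have the same *type* if they have the same approvers.

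An allocation $\pi$ assigns disjoint bundles to the agents. It is Pareto-efficient if and only if every good goes to an agent who approves it. Indeed, such an allocation attains the maximum total utility $m$, and any other allocation can be improved by moving one good. In a Pareto-efficient allocation we therefore have $\nu_i(\pi(i))=|\pi(i)|$.

We use two notions of fairness.

- **Local envy-freeness:** $\nu_i(\pi(i))\ge \nu_i(\pi(j))$ for all $i\in A$ and $j\in N(i)$.
- **Local proportionality:** $\nu_i(\pi(i))\ge \frac{1}{d(i)+1}\sum_{j\in N[i]}\nu_i(\pi(j))$ for all $i\in A$.

The first implies the second. The corresponding problems, both in NP, are as follows.

> **Graph Envy-Free Allocation ($\mathcal E$-GEFA)**
> **Input:** Agents, goods, binary valuations and a network.
> **Question:** Is some Pareto-efficient allocation locally envy-free?

> **Locally Proportional Allocation ($\mathcal E$-LPA)**
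> **Input:** Agents, goods, binary valuations and a network.
> **Question:** Is some Pareto-efficient allocation locally proportional?

A *solution* is a Pareto-efficient, locally envy-free allocation. We often use the following observation from [7, 17]: if adjacent agents of the same type hold only goods they approve, then neither envies the other exactly when their bundles have equal size.

A problem with parameter $k$ is *FPT* if it can be solved in time $f(k)|I|^{O(1)}$, and is in *XP* if it can be solved in time $|I|^{f(k)}$. Clique is W[1]-hard in the clique size. See [10] for background.

The *cliquewidth* of a graph is the least number of labels needed to build it from labeled single vertices by three operations: disjoint union, renaming a label, and joining all vertices of one label to all vertices of another. For an $n$-vertex graph of cliquewidth $w$, such an expression with at most $2^{3w+2}$ labels can be found in time $f(w)n^{O(1)}$ [19].

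## 3 Envy-Freeness

### 3.1 NP-hardness for two nested agent types

Suppose there are at most two agent types. A good is *common* if all agents approve it, and *exclusive* otherwise. The instance is *nested* if the agents of one type, called *broad*, approve all goods. The other agents, called *narrow*, then approve exactly the common goods. A nested instance has at most two item types.

A *layer* is a locally envy-free partial allocation in which every agent holds at most one good and approves what she holds. An agent who holds a good is *served* in the layer. The next lemma is an analogue of decomposing a function into its level sets.

**Lemma 1.** *With at most two agent types, an allocation is a solution if and only if it is a union of layers whose sets of goods partition $R$.*

*Proof.* A union of such layers gives every good to an approver. It is locally envy-free because we can add the envy inequalities of the layers.

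Conversely, let $\pi$ be a solution. Order each bundle with its common goods first. Let $\pi_t$ give every agent the $t$-th good of her bundle, if there is one.

Suppose that $i$ approves the good that her neighbor $j$ holds in $\pi_t$. If $i$ and $j$ have the same type, then $i$ approves all of $\pi(j)$. Otherwise that good is common, and so are all earlier goods of $\pi(j)$. In both cases
$$|\pi(i)|=\nu_i(\pi(i))\ge\nu_i(\pi(j))\ge t.$$
Hence $i$ is served in $\pi_t$ and does not envy $j$ there. So each $\pi_t$ is a layer. ∎

We will also need to know that a clique cannot be imitated by several layers together.

**Lemma 2.** *Let $k\ge2$, and let $(S_t,F_t)$, $t=1,2,\dots$, be subgraphs of a graph $G$ with $\sum_t|S_t|\le k$ and $\sum_t|F_t|\ge\binom k2$. Then $G$ has a clique on $k$ vertices.*

*Proof.* We have
$$\binom k2\le\sum_t|F_t|\le\sum_t\frac{|S_t|(|S_t|-1)}2\le\frac{k-1}{2}\sum_t|S_t|\le\binom k2.$$
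Equality holds throughout. Thus some $S_t$ is nonempty, and every nonempty $S_t$ has $k$ vertices and spans $\binom k2$ edges. ∎

**Theorem 3.** *For every fixed $g$, $\mathcal E$-GEFA is NP-complete on nested instances whose network is bipartite, has maximum degree three, has no cycle of length at most $g$, and has its vertices of degree three at pairwise distance at least $g$.*

*Proof.* We may take $g$ to be even and positive. Independent Set is NP-hard on cubic graphs [18]. Taking complements shows that Clique is NP-hard on regular graphs. Let $(G,k)$ be an instance with $G$ being $D$-regular. We may assume $2\le k\le D$, since the other cases are easy. Put $\ell=\binom k2$.

The network consists of the following paths.

- For each vertex $v$, take a path $P_v$ of $gD$ broad agents. The agents in positions $g,2g,\dots,Dg$ are its *ports*. Assign one port to each edge incident with $v$.
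- For each edge $e=uv$, take a path $Q_e$ of $g+1$ narrow agents. Join one end to the port of $P_u$ assigned to $e$, and the other end to the port of $P_v$ assigned to $e$.

Coloring agents by the parity of their position on their path shows that the network is bipartite. Only ports can have degree three, and no degree is larger. Distinct ports are at distance at least $g$. Every cycle contains two ports, and so has length at least $2g$.

There are $m=gDk+(g+1)\ell$ goods. Of these, $Dk-2\ell=k(D-k+1)$ are exclusive, and the rest are common.

In the forward direction, let $S$ be a clique on $k$ vertices. Give one good to every agent of $P_v$ for $v\in S$, and to every agent of $Q_e$ for each edge $e$ inside $S$. This serves exactly $m$ agents. Exactly $Dk-2\ell$ served ports are assigned to edges leaving $S$. These ports receive the exclusive goods, and all other served agents receive common goods.

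A served agent envies nobody, since no bundle has two goods. An unserved agent with a served neighbor is an end of some $Q_e$ with $e$ leaving $S$. She is narrow and that neighbor holds an exclusive good, so she is not envious either.

In the reverse direction, split a solution into layers using Lemma 1. In each layer, every path $P_v$ or $Q_e$ is either fully served or fully unserved, because its agents have the same type. For layer $t$, let $S_t$ be the set of vertices and $F_t$ the set of edges whose paths are served.

Ports approve all goods, so both endpoints of every edge in $F_t$ belong to $S_t$. It follows that exactly $D|S_t|-2|F_t|$ served ports are adjacent to an unserved narrow agent. Each of these ports must hold an exclusive good.

Write $x=\sum_t|S_t|$ and $y=\sum_t|F_t|$. Counting all goods, and then the exclusive goods, gives
$$gDx+(g+1)y=gDk+(g+1)\ell,\qquad Dx-2y\le Dk-2\ell.$$
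If $x>k$, the equation gives $y<\ell$, which contradicts the inequality. Hence $x\le k$, and the equation gives $y\ge\ell$. Lemma 2 now provides a clique on $k$ vertices. ∎

### 3.2 W-hardness parameterized by goods

The previous reduction uses many goods. Allowing large degrees lets us bound their number.

**Theorem 4.** *$\mathcal E$-GEFA is W[1]-hard parameterized by the number of goods, even on nested instances whose network is bipartite and 2-degenerate.*

*Proof.* Let $(G,k)$ be an instance of Clique with $k\ge3$, and put $\ell=\binom k2$. We may assume that every degree in $G$ exceeds $\ell$. To arrange this, identify each vertex with one vertex of its own new copy of $K_{\ell+1,\ell+1}$. This creates no triangle.

Introduce a broad agent for each vertex and a narrow agent for each edge. Join every edge agent to the agents of its two endpoints. The network is bipartite and 2-degenerate. There are $k$ exclusive goods and $\ell$ common goods, so the number of goods depends only on $k$.

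In the forward direction, give one exclusive good to each vertex of a clique on $k$ vertices, and one common good to each of its edges. Edge agents see only exclusive goods among their neighbors. A vertex agent in the clique holds one good, and so envies nobody. A vertex agent outside the clique sees only empty bundles.

In the reverse direction, consider a solution. If a vertex agent held a common good, each of her more than $\ell$ neighbors would need a common good, which is impossible. So the vertex agents hold exactly the $k$ exclusive goods, and the edge agents hold the $\ell$ common goods.

Split the solution into layers. In each layer, both endpoints of a served edge are served. The layers therefore define subgraphs of $G$ with $k$ vertices and $\ell$ edges in total, and Lemma 2 applies. ∎

Nested types are the only source of hardness among fixed approval patterns. Say that an instance *follows* a 0/1 matrix $M$ if each agent can be assigned a row, and each good a column, so that the utilities are the corresponding entries. Rows and columns may be repeated or left unused.

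**Corollary 5.** *Fix a 0/1 matrix $M$. If $M$ has a $2\times2$ submatrix with exactly three ones, then $\mathcal E$-GEFA on instances following $M$ is NP-complete, and W[1]-hard in the number of goods. Otherwise it is solvable in polynomial time.*

*Proof.* In the first case every nested instance follows $M$, so Theorems 3 and 4 apply.

In the second case, any two agents have equal or disjoint approval sets. Agents of different types then never envy each other in a Pareto-efficient allocation, and we can treat each type separately. Suppose that the agents of one type induce components of sizes $n_1,\dots,n_s$ and approve $m'$ goods. Bundle sizes must be constant on each component, and there is no other constraint. So we need only decide whether $m'$ is a nonnegative integer combination of $n_1,\dots,n_s$. Dynamic programming does this in $O(sm')$ steps. ∎

### 3.3 Two agent types and small cliquewidth

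Lemma 1 also has an algorithmic use, since it removes the need to keep track of bundle sizes.

**Theorem 6.** *With at most two agent types, $\mathcal E$-GEFA is FPT parameterized by the cliquewidth of the network.*

*Proof.* There are at most three item types. Let $\mathbf s$ be the vector of their supplies. The *usage* of a layer is the vector counting its goods of each type. Goods of the same type are interchangeable. By Lemma 1, a solution therefore exists if and only if $\mathbf s$ is a sum of usages of layers, with repetition allowed.

We first compute all usages of layers. In a layer, the *state* of an agent consists of her type and of whether she holds nothing, a common good, or an exclusive good that she approves. There are at most six states. Whether there is envy along an edge depends only on the states of its ends.

Compute an expression for the network with $w'$ labels, where $w'$ is bounded in terms of the cliquewidth. For each subexpression, consider the assignments of states to its agents that have usage at most $\mathbf s$ and no envy along the edges created so far. The *signature* of an assignment records its usage and, for each label, the set of states occurring on that label. There are at most $2^{6w'}(m+1)^3$ signatures. We compute the attainable ones from the bottom up.

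- For a single vertex, try each possible state.
- For a disjoint union, combine each pair of signatures by adding usages and taking unions of state sets. Discard the result if its usage is not at most $\mathbf s$.
- When a label is renamed, merge its state set into that of the new label.
- When two labels are joined, keep a signature exactly when every state on the first label and every state on the second are free of envy in both directions.

The root gives all usages of layers. Finally, a dynamic program over the at most $(m+1)^3$ vectors below $\mathbf s$ decides whether $\mathbf s$ is a sum of these usages. ∎

Networks of maximum degree two have bounded cliquewidth, so the degree bound in Theorem 3 is optimal unless P = NP. More generally, Theorems 3 and 6 allow us to apply the argument of Johnson et al. [13] for forbidden subgraphs.

**Corollary 7.** *Fix a finite set $\mathcal F$ of graphs. Consider $\mathcal E$-GEFA with at most two agent types on networks that have no member of $\mathcal F$ as a subgraph. If some $F\in\mathcal F$ has only paths and subdivisions of $K_{1,3}$ as components, the problem is solvable in polynomial time. Otherwise it is NP-complete.*

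*Proof.* Suppose such an $F$ exists. Since $F$ has maximum degree at most three, any graph with an $F$-minor contains a subdivision of $F$. Every subdivision of $F$ contains $F$. So our networks exclude the forest $F$ as a minor. They therefore have bounded pathwidth [20] and bounded cliquewidth [9], and Theorem 6 applies.

Otherwise, each member of $\mathcal F$ has a cycle, a vertex of degree at least four, or two vertices of degree three in one component. Choose $g$ larger than the order of every member. The networks of Theorem 3 then contain none of them. ∎

### 3.4 NP-hardness on stars and on all networks with many crowded agents

We now allow any number of agent types. We reduce from the NP-complete problem Exact Cover by 3-Sets (X3C) [12]. Its input is a set $U$ of $3b$ elements and a family $\mathcal S$ of $q$ three-element subsets. The question is whether $b$ of these sets cover $U$. We assume that $2\le b\le q$ and that every element lies in some set. Put
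$$r=(b+1)q,\qquad \Delta=3br.$$

We begin with a gadget on $\Delta+1$ agents, a *center* and $\Delta$ *followers*. For each $u\in U$ there is a group of $r$ followers, consisting of $q$ *testers* and $bq$ *sinks*. The center approves all goods of the gadget. These goods and their other approvers are as follows.

- For each $S\in\mathcal S$ there is a *set good*. It is approved by all followers in the groups of elements outside $S$.
- For each $u\in U$ there are $(b-1)q$ *test goods*. They are approved by the testers of $u$ and by all sinks.
- There are $3b^2q(b-1)-(q-b)$ *spare goods*. They are approved by all sinks.

The total number of goods in the gadget is
$$m_0=(b-1)\Delta+b=(b-1)(\Delta+1)+1.$$
Thus all bundles can have size $b-1$ except for a single bundle of size $b$. The idea is that every follower must disapprove one good in that larger bundle.

**Lemma 8.**

1. *If an exact cover exists, the gadget has a Pareto-efficient allocation in which no agent envies any other agent.*
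2. *Suppose the gadget has a Pareto-efficient allocation in which no follower envies the center, and the center holds at least $m_0/(\Delta+1)$ goods. Then an exact cover exists.*

*Proof.* For the first statement, give the center the $b$ set goods of an exact cover. Give each tester $b-1$ test goods of her own element. Give the remaining $q-b$ set goods to distinct sinks who approve them. This is possible because each set good is approved by at least $bq$ sinks. Finally, use spare goods to bring each of the $3b^2q$ sinks up to $b-1$ goods. This uses exactly all spare goods.

Every follower holds $b-1$ approved goods, so followers do not envy one another. Her element lies in exactly one set of the cover, so she values the center's bundle at $b-1$. The center holds $b$ goods and envies nobody.

For the second statement, let $\pi$ be the allocation and let $B$ be the center's bundle. Since $m_0/(\Delta+1)>b-1$, we have $|B|\ge b$.

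**Claim.** *$B$ consists of exactly $b$ set goods.*

Let $a(o)$ be the number of agents who approve the good $o$. A set good is disapproved by exactly $3r$ agents, so it has $a(o)=\rho$, where $\rho=\Delta+1-3r$. Any other good is disapproved only by testers. There are $3bq<3r$ testers, so such a good has $a(o)>\rho$. Also,
$$b\rho=b\Delta+b-\Delta=m_0.$$
Every agent, including the center, values her own bundle at least as much as $B$. Summing over the agents of the gadget,
$$m_0=\sum_i\nu_i(\pi(i))\ \ge\ \sum_i\nu_i(B)=\sum_{o\in B}a(o)\ \ge\ \rho|B|\ \ge\ \rho b=m_0.$$
Equality holds throughout, which proves the claim.

Suppose now that some $u\in U$ lies in none of the $b$ sets represented in $B$. Each of the $q$ testers of $u$ values $B$ at $b$. Together they must hold at least $bq$ goods that they approve. Outside $B$, however, they approve only their $(b-1)q$ test goods and at most $q-b$ set goods. This is fewer than $bq$, a contradiction. Hence the $b$ sets cover $U$. ∎

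The first statement of Lemma 8 holds even when all agents compare bundles. The second uses only comparisons with the center. The edges among the followers are therefore irrelevant, which lets us place the gadget in an arbitrary network.

**Theorem 9.** *There is a polynomial-time algorithm that takes an X3C instance as above and any graph $H$ with $\kappa(H)\ge q\Delta^5$, and outputs an equivalent instance of $\mathcal E$-GEFA with network $H$.*

*Proof.* We use only some vertices of $H$. Every other vertex becomes a *bystander*, who approves one new good that nobody else approves, and nothing more. In a Pareto-efficient allocation, a bystander holds exactly that good. She neither envies nor is envied, so we can ignore her.

*Case 1: some vertex has degree at least $\Delta$.* Place the center at this vertex and the followers at $\Delta$ of its neighbors. An exact cover gives a solution by the first part of Lemma 8. Conversely, in a solution no follower envies the center. The center approves all goods of the gadget and envies no follower, so she holds at least $m_0/(\Delta+1)$ goods. The second part of Lemma 8 gives an exact cover.

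*Case 2: all degrees are less than $\Delta$.* At most $\sum_{j=0}^5(\Delta-1)^j\le\Delta^5$ vertices lie within distance five of any vertex. We can therefore greedily choose $q$ crowded vertices at pairwise distance at least six. Extend each of them to a connected set of three vertices. Each triple lies within distance two of its chosen vertex, so the triples are disjoint and no edge joins two of them.

Introduce one good for each element of $U$. Assign a different triple to each $S\in\mathcal S$, and let its three agents approve exactly the goods of $S$. These agents have the same type and are connected, so in a solution their bundles have equal size. The triple thus takes either all of $S$ or nothing. As every good is allocated, a solution defines an exact cover.

Conversely, given an exact cover, give each triple in the cover its three goods, one per agent. This is a solution. ∎

**Corollary 10.** *Let $H_1,H_2,\dots$ be graphs such that $\kappa(H_n)\ge n$ and $H_n$ can be constructed in time polynomial in $n$. Then $\mathcal E$-GEFA is NP-complete on this family of networks. In particular, it is NP-complete on stars. Unless P = NP, it is not in XP parameterized by the vertex cover number.*

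*Proof.* Apply Theorem 9 to $H_n$ with $n=q\Delta^5$. Stars form such a family, and have vertex cover number one. ∎

### 3.5 Few crowded agents and the dichotomy

Agents who are not crowded are isolated or form isolated pairs. There may be arbitrarily many of them, and they compete for the same goods as everyone else. Even so, they cause no hardness. The reason is that a pair imposes only a parity condition, of the kind handled by matching methods in the general factor problem [8].

We use the following theorem of Lassota and Ligthart [14, Theorem 2].

> *Solving an integer program with constraints $Mx=\mathbf b$ and $\mathbf l\le x\le\mathbf u$, for an integer matrix $M$, is FPT parameterized by the number of columns of $M$ whose $\ell_1$-norm exceeds two.*

When there are no such columns, this is the classical generalized matching problem, which is solvable in polynomial time [21, Theorem 36.1].

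**Theorem 11.** *$\mathcal E$-GEFA is FPT parameterized by $\kappa(H)$.*

*Proof.* Consider a component with two agents. Call a good *shared* by this pair if both approve it, and *one-sided* if exactly one does.

**Claim.** *A set of $s$ shared and $t$ one-sided goods can be divided within the pair without envy, with each good going to an approver, if and only if $s$ is even or $t\ge1$.*

If $s$ is even, split the shared goods equally and give each one-sided good to its approver. If $s$ is odd and $t\ge1$, pick an agent who approves a one-sided good in the set. Give her $(s-1)/2$ shared goods, give her partner the other $(s+1)/2$, and give each one-sided good to its approver. Both then have utility at least $(s+1)/2$ and value the other bundle at no more than $(s+1)/2$. If $s$ is odd and $t=0$, the agent with fewer goods is envious. This proves the claim.

Let $Z$ be the set of crowded agents. We sort the goods into *bins* of three kinds.

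- Each isolated agent has a bin that accepts the goods she approves.
- Each pair $e$ has a bin $S_e$ that accepts its shared goods, and a bin $O_e$ that accepts its one-sided goods.
- Each nonempty $T\subseteq Z$ has a bin that accepts the goods whose set of approvers in $Z$ is exactly $T$.

For each good $o$ and each bin $\beta$ accepting it, take a variable $x_{o,\beta}\in\{0,1\}$. Write $X_\beta$ as an abbreviation for $\sum_o x_{o,\beta}$. For $i\in T\subseteq Z$, the variable $y_{i,T}$ counts the goods of bin $T$ given to $i$. These $y$ variables follow the usual integer program for few agents [5, 7].

We also use variables $w_e\in\{0,1\}$, $z_e$, $\sigma_e$ and $\sigma_{ij}$. All variables are integers between $0$ and $m$. The constraints are
$$
\begin{aligned}
\textstyle\sum_\beta x_{o,\beta}&=1 &&\text{for each good } o, &&(1)\\
X_{S_e}-2z_e-w_e&=0 &&\text{for each pair } e, &&(2)\\
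X_{O_e}-w_e-\sigma_e&=0 &&\text{for each pair } e, &&(3)\\
\textstyle X_T-\sum_{i\in T}y_{i,T}&=0 &&\text{for each nonempty } T\subseteq Z, &&(4)\\
\textstyle\sum_{T\ni i}y_{i,T}-\sum_{T\supseteq\{i,j\}}y_{j,T}-\sigma_{ij}&=0 &&\text{for } i\in Z,\ j\in N(i). &&(5)
\end{aligned}
$$

Constraint (1) puts every good in one bin that accepts it. Constraint (2) makes $w_e$ the parity of the number of shared goods given to $e$. Constraint (3) then requires a one-sided good when this number is odd. By the claim, (2) and (3) hold for some auxiliary values exactly when the pair can divide its goods without envy.

Constraint (4) distributes the goods of bin $T$ among the agents of $T$. The two sums in (5) are the values that $i$ assigns to her own bundle and to that of $j$. So (5) says that $i$ does not envy $j$. Hence the program is feasible if and only if a solution exists.

It remains to inspect the columns. Each $x_{o,\beta}$ occurs in one row of (1) and in at most one other row, with coefficient $1$. Each $w_e$ occurs twice, with coefficient $-1$. Each $z_e$ occurs once, with coefficient $-2$. Each $\sigma$ variable occurs once, with coefficient $-1$.

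Thus only the $y$ variables can have columns of $\ell_1$-norm greater than two. There are at most $\kappa2^\kappa$ of them, and the program has size $2^{O(\kappa)}|I|^{O(1)}$. The theorem of Lassota and Ligthart completes the proof. ∎

For constant $\kappa$, one can instead try all values of the $y$ variables and solve a generalized matching problem for each choice. The polynomial-time part of the next theorem therefore needs only the classical result.

**Theorem 12.** *Let $\mathcal C$ be a hereditary class of graphs. If $\kappa$ is bounded on $\mathcal C$, then $\mathcal E$-GEFA on networks from $\mathcal C$ is solvable in polynomial time. Otherwise it is NP-complete.*

*Proof.* The first statement follows from Theorem 11. Suppose that $\kappa$ is unbounded on $\mathcal C$.

If the degrees in $\mathcal C$ are unbounded, apply Ramsey's theorem to large neighborhoods. This gives arbitrarily large induced stars or arbitrarily large cliques. By heredity, $\mathcal C$ contains all stars or all complete graphs.

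If the degrees are bounded, use the greedy choice from Case 2 of Theorem 9. It gives arbitrarily many disjoint connected triples with no edges between them. Each triple induces a three-vertex path or a triangle. By heredity, $\mathcal C$ contains all disjoint unions of three-vertex paths or all disjoint unions of triangles.

Each of these four families satisfies the hypothesis of Corollary 10. ∎

## 4 Proportionality for Graphs

The second part of Lemma 8 asks only that the center receive a proportional share. This lets us reuse the gadget for local proportionality.

**Theorem 13.** *$\mathcal E$-LPA is NP-complete on stars, even though valuations are binary.*

*Proof.* Take the gadget of Section 3.4 on a star, with the followers as the leaves.

In the forward direction, an exact cover gives a Pareto-efficient, envy-free allocation by the first part of Lemma 8. This allocation is locally proportional.

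In the reverse direction, let $\pi$ be Pareto-efficient and locally proportional, and let $B$ be the center's bundle. For a leaf $i$, the condition is
$$\nu_i(\pi(i))\ge\tfrac12\bigl(\nu_i(\pi(i))+\nu_i(B)\bigr),$$
which says that $i$ does not envy the center. The center approves all goods and is adjacent to everyone, so her condition is $|B|\ge m_0/(\Delta+1)$. The second part of Lemma 8 gives an exact cover. ∎

## 5 Concluding Remarks

For binary valuations, we have determined the complexity of finding locally envy-free, Pareto-efficient allocations on every hereditary class of undirected networks, and for every fixed approval pattern on unrestricted networks. When both the network and the valuations are restricted, our classification covers two agent types and finitely many forbidden subgraphs. It does not settle two agent types on planar networks.

The proof of Lemma 1 uses the fact that there are only two types, so we do not know whether Theorem 6 extends to three. It would also be interesting to classify the hereditary classes for local proportionality. The boundary there is different unless P = NP: stars are hard, while on complete networks the problem is ordinary proportionality, which is solvable in polynomial time for binary valuations [17].
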